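# A Short Proof of Correctness and Tractability for Well-Founded Semantics with Dynamic Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brewka (1996) extended well-founded semantics to logic programs that derive preferences among their own rules. His main results are that the conclusions of a finite propositional program are computable in polynomial time, and that conclusions hold in all priority preserving answer sets. This paper obtains both from one observation with a three-line proof: a set of rules containing every rule it makes safe yields all well-founded conclusions. The correctness proof covers infinite programs. For a finite ground program with $n$ rules and size $s$, both counting the order axioms that the definition requires, we obtain time $O(ns)$, and also the original bound $O(n^3)$ after linear-time preprocessing.

## 1. Introduction: Why One Inclusion is Enough

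When a state law and a federal law disagree, deciding which one prevails is itself a matter of reasoning. Brewka (1996) gave a semantics for logic programs in which such reasoning takes place inside the program. Its definition has two levels. An inner iteration collects the rules that are safe given some literals, and an outer fixpoint collects the literals that follow from safe rules.

Two results justify the definition. Since the original paper does not single out either as its main theorem, we prove both:

1. *Tractability* (Section 5 there). The conclusions of a finite ground program with $n$ rules, order axioms included, can be computed in time $O(n^3)$, apart from a linear-time pass over the input.

2. *Correctness* (Proposition 4 there). Every conclusion of a program, finite or not, belongs to all of its priority preserving answer sets.

The original arguments for the two results are separate. The second runs an induction over the inner iteration inside an induction over the outer one. It then compares, in each of two cases, the current stage with the given answer set.

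We replace both arguments by a single inclusion between sets of rules, which we call saturation. Building a saturated set greedily gives tractability. For correctness nothing has to be built: a consistent answer set is priority preserving exactly when the rules it leaves undefeated form a saturated set. The only results we use without proof are the Knaster-Tarski theorem and the linear-time computation of least Horn models.

Section 2 recalls the semantics. Section 3 introduces saturated sets and proves the observation on which everything rests, and Section 4 illustrates it. Sections 5 and 6 derive tractability and correctness. Section 7 compares the proofs with earlier work.

## 2. Well-Founded Semantics for Prioritized Logic Programs

The definitions in this section are those of Brewka (1996), in slightly shorter notation. A literal is an atom or a classically negated atom, and $Lit$ is the set of all literals. A rule

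$$c \leftarrow a_1, \ldots, a_p, \mathit{not}\ b_1, \ldots, \mathit{not}\ b_q$$

is built from literals. We call $c$ its head and the $a_i$ its prerequisites. A set of literals $X$ *defeats* the rule if it contains some $b_j$. For a set of rules $R$ we write $R_X$ for the members of $R$ that $X$ does not defeat, and $R + r$ for $R \cup \{r\}$.

For a set of rules $Y$, let $Cl(Y)$ be the least set of literals that contains the head of a rule of $Y$ whenever it contains its prerequisites. The conditions $\mathit{not}\ b_j$ are ignored here. We put $Cn(Y) = Cl(Y)$ if this set is consistent, that is, contains no complementary literals, and $Cn(Y) = Lit$ otherwise. Both operators are monotone.

**Definition 1** *A prioritized logic program is a pair $P = (R, name)$. Here $name$ is a partial injective function from the set of rules $R$ to a set of names, and $R$ contains, for all names $d, e, f$, the order axioms*

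$$d \prec f \leftarrow d \prec e,\ e \prec f \qquad \text{and} \qquad \neg(e \prec d) \leftarrow d \prec e.$$

The atom $d \prec e$ says that the rule named $d$ is preferred to the rule named $e$. We fix $P$ for the rest of the paper.

**Definition 2** *For $X \subseteq Lit$, $Y \subseteq R$ and $r \in R$ let*

$$Dom_{X,Y}(r) = \{r' \in R \mid name(r) \prec name(r') \in X \text{ and } Cl(Y + r) \text{ defeats } r'\},$$

$$T(X,Y) = \{r \in R \mid Cl(R_X \setminus Dom_{X,Y}(r)) \text{ does not defeat } r\}.$$

The members of $Dom_{X,Y}(r)$ are said to be dominated by $r$. A rule without a name neither dominates nor is dominated.

**Definition 3** *Let $SAFE_X = \bigcup_{i \geq 0} Y_i$, where $Y_0 = \emptyset$ and $Y_{i+1} = T(X, Y_i)$. The set $W = WFS^{pr}(P)$ of well-founded conclusions of $P$ is the least fixpoint of the operator*

$$\Gamma(X) = Cn(SAFE_X).$$

Enlarging $X$ or $Y$ can only shrink $R_X \setminus Dom_{X,Y}(r)$. So $T$ is monotone in both arguments, and $\Gamma$ is monotone. Thus $W$ exists by the Knaster-Tarski theorem (Tarski, 1955): a monotone operator $\Gamma$ on the subsets of a set has a least fixpoint, and this fixpoint is contained in every $X$ with $\Gamma(X) \subseteq X$.

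## 3. Saturating Sets of Rules

The two arguments of $T$ correspond to the two levels of Definition 3. We let one set of rules supply both.

**Definition 4** *A set $Y \subseteq R$ is saturated iff $T(Cn(Y), Y) \subseteq Y$.*

**Proposition 1** *If $Y$ is saturated, then $W \subseteq Cn(Y)$.*

**Proof:** Put $X = Cn(Y)$. Since $T(X,Y) \subseteq Y$, the monotone map $T(X, \cdot)$ sends subsets of $Y$ to subsets of $Y$. Its iterates on $\emptyset$ therefore stay in $Y$, so $SAFE_X \subseteq Y$. Hence $\Gamma(X) \subseteq Cn(Y) = X$, and $W \subseteq X$. $\square$

## 4. A Legal Example Revisited

Here is a reduced version of the ship mortgage example, which Brewka (1996) adapted from Gordon (1993). Two laws, $ucc$ and $sma$, disagree about $p$. Two principles, $lp$ and $ls$, disagree about which law prevails. An unnamed fact ranks the principles. The order axioms are left implicit.

$$\begin{array}{rl}
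ucc: & p \leftarrow \mathit{not}\ \neg p \\
sma: & \neg p \leftarrow \mathit{not}\ p \\
lp: & ucc \prec sma \leftarrow \mathit{not}\ \neg(ucc \prec sma) \\
ls: & sma \prec ucc \leftarrow \mathit{not}\ \neg(sma \prec ucc) \\
 & ls \prec lp \leftarrow
\end{array}$$

Starting from $Y = \emptyset$, we repeatedly add a member of $T(Cn(Y),Y)$ to $Y$. The fact and the order axioms cannot be defeated, so they enter first. Now $ls$ dominates $lp$. Without $lp$ nothing defeats $ls$, so $ls$ enters. This yields $sma \prec ucc$, and $sma$ enters in the same way.

The two remaining rules dominate nothing and are defeated by

$$Cl(R_{Cn(Y)}) = Cn(Y) = \{ls \prec lp,\ \neg(lp \prec ls),\ sma \prec ucc,\ \neg(ucc \prec sma),\ \neg p\}.$$

So $Y$ is saturated, and by Proposition 1 there are no conclusions other than these five. We show next that, for finite programs, this construction always yields exactly $W$.

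## 5. Complexity

In this section $R$ is finite. It has $n$ rules, of which $k$ are named, and $s$ occurrences of literals. We use the following variant of Brewka's procedure WFS+.

> **Procedure** Saturate
> **Input:** a finite prioritized logic program $(R, name)$
> **Output:** its well-founded conclusions
> $Y := \emptyset$;
> while $Y$ is not saturated do
>
> > choose $r \in T(Cn(Y), Y) \setminus Y$, unnamed if possible;
> > $Y := Y + r$
>
> endwhile;
> return $Cn(Y)$
> **end** Saturate

**Proposition 2** *For finite $R$, Saturate returns $W$.*

**Proof:** Put $Z = SAFE_W$, so that $Cn(Z) = W$. The increasing sequence defining $Z$ becomes constant, so $T(W,Z) = Z$. The loop preserves $Y \subseteq Z$, because this inclusion implies $T(Cn(Y),Y) \subseteq T(W,Z) = Z$. After at most $n$ additions $Y$ is saturated, and Proposition 1 gives $W \subseteq Cn(Y) \subseteq Cn(Z) = W$. $\square$

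For the running time we use the usual unit-cost model, with atoms given as indices and $Lit$ represented by a flag. The least model of a set of definite propositional Horn clauses can be computed in time linear in the number of literal occurrences (Dowling & Gallier, 1984). Treating literals as atoms, we can therefore compute a closure $Cl(Y)$ or $Cn(Y)$, and mark the rules it defeats, in time $O(s)$.

**Proposition 3** *For finite $R$, Saturate needs at most $6n+2$ closure computations. The set $W$ can be computed in time $O(ns)$, and also in time $O(s + n^3)$.*

**Proof:** The procedure searches for a new rule at most $n+1$ times. Unnamed rules dominate nothing, so the two closures $X = Cn(Y)$ and $Cl(R_X)$ test all of them at once.

Named rules are tested only if no new unnamed rule is found. Such a search adds a named rule or is the last one, so there are at most $k+1$ such searches. Testing a named rule $r$ takes the two closures $Cl(Y+r)$ and $Cl(R_X \setminus Dom_{X,Y}(r))$, and $k$ lookups in a table of the $k^2$ preference atoms.

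The second order axiom contributes at least $k^2$ rules with distinct heads, so $k^2 \leq n$. The number of closures is thus at most

$$2(n+1) + 2k(k+1) \leq 6n + 2,$$

and the time is $O(ns)$.

For the last bound, first replace all body literals that head no rule by one and the same new atom, and remove repeated conditions within each body. The rules keep their identities and names. This takes time $O(s)$ and leaves a program of size $O(n^2)$. It changes neither $Cl$ nor the rules defeated by a set of heads or by $Lit$. These are the only sets of literals that the procedure computes, so it runs as before, now in time $O(n \cdot n^2)$. $\square$

The term $s$ accounts for reading the input, whose length is not bounded in terms of $n$. As in the original analysis, $n$ and $s$ count the order axioms. The estimate $k^2 \leq n$ depends on this, and we make no claim about running time measured without them.

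## 6. Relation to Answer Sets

From now on $R$ may be infinite. A set of literals $A$ is an answer set of $R$ iff $A = Cn(R_A)$ (Gelfond & Lifschitz, 1990). The following combines Definitions 8 and 9 of Brewka (1996).

**Definition 5** *An answer set $A$ is priority preserving iff $Cl(R_A \setminus Dom_{A,R_A}(r))$ defeats $r$ for every $r \in R \setminus R_A$ whose prerequisites are all in $A$.*

**Proposition 4** *A consistent answer set $A$ is priority preserving iff $R_A$ is saturated. Consequently, $W$ is contained in every priority preserving answer set.*

**Proof:** Let $A$ be a consistent answer set, so that $A = Cn(R_A) = Cl(R_A)$. Saturation of $R_A$ says that

$$Cl(R_A \setminus Dom_{A,R_A}(r)) \text{ defeats } r \tag{$*$}$$

for every $r \in R \setminus R_A$. Definition 5 says the same for those $r$ whose prerequisites are all in $A$. For any other $r \in R \setminus R_A$, condition $(*)$ holds automatically. Indeed, $Cl(R_A + r) = A$, which defeats no member of $R_A$. So no member of $R_A$ is dominated by $r$, and the closure in $(*)$ is $A$, which defeats $r$. This proves the equivalence.

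Proposition 1 now gives $W \subseteq Cn(R_A) = A$ for every consistent priority preserving $A$. An inconsistent answer set is $Lit$ and contains $W$ trivially. $\square$

The comparisons with the unprioritized semantics in the original paper also follow. The sets called $WFS$ and $WFS^\star$ there are the least fixpoints of $X \mapsto Cn(R_{Cn(R_X)})$ and $X \mapsto Cn(R_{Cl(R_X)})$. Since

$$R_{Cn(R_X)} \subseteq R_{Cl(R_X)} \subseteq T(X, \emptyset) \subseteq SAFE_X,$$

the Knaster-Tarski theorem gives $WFS \subseteq WFS^\star \subseteq W$. If there are no names, every consistent answer set is priority preserving. Hence $WFS^\star$ is contained in all answer sets of any extended logic program.

## 7. Related Work and Conclusions

The closest work is Brewka (1996) itself, and we know of no other proofs of its two results. Two of our ingredients come from there. One is the idea of adding one safe rule at a time in a single loop. The other is the remark that a rule with a prerequisite outside $A$ dominates no member of $R_A$, which is the second case of his correctness proof. The original arguments are not long, and what we gain is mainly in structure:

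1. The correctness proof evaluates $T$ at the single point $(A, R_A)$. No approximation of $W$ occurs in it, and the stage-by-stage comparisons with $A$ are gone. What remains is an equivalence that explains Definition 5.

2. The same Proposition 1 justifies the algorithm. WFS+ considers only rules that the current conclusions do not defeat, so a full proof for it must show that this restriction loses nothing. Saturate has no such restriction.

3. The time bound is a count of $O(n)$ closures. The original analysis allows order $n^2$ closures and charges $O(n)$ for each, taking the Dowling-Gallier bound to be linear in the number of atoms. That bound is linear in the number of occurrences, so this count by itself gives $O(n^2 s)$. Trying unnamed rules first saves a factor of $n$ and secures the cubic bound for long rule bodies too.

The fixpoint reasoning we use is standard. Bounding well-founded conclusions by evaluating the operator at an answer set is familiar from the alternating fixpoint construction (Van Gelder, 1993) and its algebraic generalization (Denecker, Marek, & Truszczyński, 2000). Propositions 1 and 2 adapt the usual proof that two nested least fixpoints can be merged into one (see Arnold & Niwiński, 2001). Lonc and Truszczyński (2001) use a two-sided inclusion like that of Proposition 2 to justify partial steps in computing the ordinary well-founded model.

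Prakken and Sartor (1997) define a related semantics by one operator on sets of arguments, reading the priorities off the current set, much as Definition 4 does for rules. Schaub and Wang (2002) study a fixed preference order. They state correctness and a cubic bound for a semantics of their own, and announce an alternating fixpoint characterization of Brewka's semantics in that setting. Our proofs need no such translation and apply directly to derived preferences.

Both of Brewka's results are thus statements about saturated sets of rules. Each consistent priority preserving answer set supplies one, and for a finite program a greedy search finds one whose consequences are exactly the well-founded conclusions.
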